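\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{times,amsmath,amssymb,amsthm,booktabs,tabularx,enumitem}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=black]{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\mstar}{m^{\star}}
\newcommand{\tauhat}{\hat{\tau}_n}
\newcommand{\tiso}{\tau_{\mathrm{iso}}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator*{\argmin}{arg\,min}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{How Much Can One Prompt Matter?\\
A Short Proof for Probe-Anchored Isotonic Calibration}
\author{Claude}
\date{Autonomous unpublished manuscript}

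\begin{document}
\maketitle

\begin{abstract}
Probe-Anchored Isotonic Calibration (PAIC) fits a nondecreasing function of a
confidence score to the output of a correctness probe. \citet{dey2026} bound
its excess risk by $(\|b_n\|_2+\sqrt{u_n})^2$, where $b_n$ is the probe's bias
given the score and $u_n$ is the fitting gap. They deduce consistency from a
uniform law of large numbers. We prove their theorem, under the same
assumptions, without symmetrization, martingales, or concentration
inequalities. The main step is deterministic: among any $m$ prompts, deleting
one changes the fit on that prompt by at most $4/\sqrt m$ on average. The proof
is the same for one answer per prompt and for many dependent answers, and it
improves $\E u_n\le25/\sqrt n$ to $\E u_n\le8/\sqrt{n+1}$. A separate short
argument gives their sharper rate in the explicit form $\E u_n\le12n^{-2/3}$,
without entropy bounds or chaining.
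\end{abstract}

\section{Introduction}

\paragraph{An isotonic fit can be sensitive to a few prompts, but not to most.}
A least-squares fit generalizes if its prediction at an observation changes
little when that observation is removed. Isotonic regression lacks this
property in the worst case.

For example, take 100 prompts with distinct scores. Give the lower 50 the
target $0$ and the upper 50 the target $1$. After deleting a prompt next to the
jump, a minimizer may predict the opposite target there. However, the other 98
predictions are unaffected by their own deletions. We show that every data set
is stable on average in this way, and that this suffices for consistency.

\paragraph{The PAIC guarantee.}
The main theorem of \citet[Theorem~3.2, in full as Theorem~A.10]{dey2026} has
two parts. An inequality bounds correctness risk in terms of probe bias and the
fitting gap, and an estimation bound shows that the gap vanishes. The first
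part is already short. Most of the work is in the second, which controls
empirical loss uniformly over all monotone maps and is then extended from
independent answers to prompts with several answers.

\paragraph{Our approach.}
We compare the full fit with the fits that omit one prompt. Consider the
interval of scores where the full fit is at most $t$ and a deleted fit exceeds
$t+\eta$. The missing prompt has weight one and must account for the whole
disagreement, so the interval has weight at most $1/\eta$. These intervals are
nested as the deleted prompt varies, so one bound covers all deletions
together. Integrating over $t$ gives stability.

\paragraph{Contributions.}
The theorem and both convergence rates are due to \citet{dey2026}. We contribute
two proofs, compared with theirs in Table~\ref{tab:tools}.
\begin{enumerate}[leftmargin=*,itemsep=1pt,topsep=2pt]
\item \textbf{The full theorem from a deterministic lemma.}
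Lemma~\ref{lem:delete} and linearity of expectation replace the
empirical-process argument and its extension to clusters
(Theorem~\ref{thm:main}).
\item \textbf{The sharper rate from a random walk.}
The $n^{-2/3}$ refinement, which they derive after their theorem, follows from
the expected maximum of a walk with negative drift
(Proposition~\ref{prop:rate}). Theorem~\ref{thm:main} does not depend on it.
\end{enumerate}

\begin{table}[t]
\centering\small
\begin{tabularx}{\linewidth}{@{}l>{\raggedright\arraybackslash}X>{\raggedright\arraybackslash}X@{}}
\toprule
\textbf{Step} & \textbf{\citet{dey2026}} & \textbf{This paper}\\
\midrule
Bias transfer & Projection inequalities at two targets
 & One quadratic along a segment\\
Fitting gap & Suprema over half-lines, symmetrization, Doob's inequality,
 integration over levels
 & Two first-order conditions on a finite set, integration over levels\\
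Dependent answers & Reduction by sampling one answer per prompt
 & No additional step\\
\midrule
$n^{-2/3}$ refinement & Bracketing entropy, chaining, local Rademacher theorem
 & Symmetrization, maximum of a random walk\\
\bottomrule
\end{tabularx}
\caption{Tools used in the two proofs. The first three rows make up the theorem.}
\label{tab:tools}
\end{table}

\section{Related Work}

\paragraph{Stability and leave-one-out loss.}
Passing from stability to expected risk is standard
\citep{bousquet2002,shalev2010}. The closest precedent is
\citet{kotlowski2017}, who study online isotonic regression through excess
leave-one-out loss. For isotonic ``forward'' algorithms with single
observations, they obtain the order $n^{-1/2}$ up to a logarithm. Our lemma
deletes a whole prompt, whose answers may lie anywhere on the score axis. It
holds for every minimizer and has no logarithm.

\paragraph{Deterministic properties of isotonic fits.}
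The first-order conditions we use are the classical block-average inequalities
\citep{barlow1972}. \citet{yang2019} study the norms in which isotonic
projection is a contraction, and \citet{baraud2026} perturbs one monotone
function by the sign of its difference from another, much as we do.
\citet{rossellini2026} count fitted levels for binary outcomes and combine the
count with uniform concentration. The additional step here is to use nested
disagreement intervals to sum over deletions.

\paragraph{Regression on predicted outcomes.}
\citet{xia2024} bound the error of regression on predicted responses in terms
of the predictor's error averaged given the final model's inputs. The
formulation we prove, with its exact constant and prompt weighting, is that of
\citet{dey2026}. Integration over levels also appears in their proof.

\paragraph{Cube-root rates.}
The isotonic rate $n^{-2/3}$ is classical \citep{zhang2002}. For population
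risk, \citet{li2026} use bracketing and chaining, and \citet{dey2026} combine
these with the localization theorem of \citet{bartlett2005}. Our proof of the
refinement combines offset symmetrization \citep{liang2015}, the level-by-level
view of monotone estimators \citep{groeneboom1985}, and the exponential bound
for a drifting walk \citep{kingman1964}. It borrows from \citet{dey2026} the
device of sampling one answer per prompt.

\section{Bounding the Risk of a Repaired Score}

\paragraph{Setup.}
A prompt has a random number $1\le K<\infty$ of answers, with inputs $Z_i$ in a
standard Borel space and outcomes $Y_i\in[0,1]$. Dependence within a prompt is
arbitrary. Population quantities refer to the law
$\Q f=\E[K^{-1}\sum_i f(Z_i,Y_i)]$. A fixed measurable score $P=s_0(Z)\in[0,1]$
has an arbitrary law $\nu$, and norms and inner products are those of
$L^2(\nu)$. Let $\cM$ be the set of nondecreasing maps $[0,1]\to[0,1]$, and put
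\begin{gather*}
L(\tau)=\E[(Y-\tau(P))^2],\qquad \mstar(Z)=\E[Y\mid Z],\qquad q(P)=\E[Y\mid P],\\
N=\E[\Var(Y\mid Z)],\qquad I=\E[\Var(\mstar(Z)\mid P)],\qquad
G=\min_{\tau\in\cM}\|\tau-q\|_2^2 .
\end{gather*}
Let $\tiso\in\cM$ attain $G$. We do not assume that $q$ is monotone.

\subsection{PAIC: risk and consistency}

The probe $g_n(z)\in[0,1]$ is a jointly measurable function of $z$ and training
data $\cT_n$. Given $n\ge1$ i.i.d.\ prompts independent of $\cT_n$, PAIC returns
any jointly measurable choice of
\begin{equation}
\tauhat\in\argmin_{\tau\in\cM}\widehat R(\tau),\qquad
\widehat R(\tau)=\frac1n\sum_{j=1}^n\frac1{K_j}\sum_{i=1}^{K_j}
\bigl(\tau(P_{ji})-g_n(Z_{ji})\bigr)^2 .
\label{eq:paic}
\end{equation}
With $\cT_n$ held fixed, define the probe risk, the score-conditional bias, and
the fitting gap by
\[
R(\tau)=\E[(g_n(Z)-\tau(P))^2],\qquad b_n(P)=\E[g_n(Z)-Y\mid P],\qquad
u_n=R(\tauhat)-\min_{\cM}R .
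\]
Let $\delta_n$ be the mean of $\|b_n\|_2^2$ over training.

\begin{theorem}[The PAIC guarantee of Dey et al., with a smaller constant]
\label{thm:main}
Almost surely,
\begin{gather}
\|\tauhat-\tiso\|_2^2\ \le\ L(\tauhat)-(N+I+G)\ \le\ (\|b_n\|_2+\sqrt{u_n})^2,
\label{eq:transfer}\\
\E[u_n\mid\cT_n]\le\frac8{\sqrt{n+1}} .
\label{eq:gap}
\end{gather}
Consequently,
\begin{equation}
\E L(\tauhat)-(N+I+G)
\le\Bigl(\sqrt{\delta_n}+\sqrt8\,(n+1)^{-1/4}\Bigr)^2
\le2\delta_n+\frac{16}{\sqrt{n+1}} .
\label{eq:mean}
\end{equation}
If $\delta_n\to0$, then $L(\tauhat)\to N+I+G$ and $\|\tauhat-\tiso\|_2^2\to0$,
in mean and in probability.
\end{theorem}

Appendices~\ref{app:conventions}--\ref{app:main} contain the entire proof.

\subsection{What deleting a prompt can change}

Represent prompt $j$ by the probability measure $\mu_j$ that gives mass $1/K_j$
to each pair $(p,v)=(P_{ji},g_n(Z_{ji}))$. Functions and sets of scores are read
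as functions and sets of pairs through the first coordinate.

\begin{lemma}[Average stability under deletion]
\label{lem:delete}
Let $\mu_1,\dots,\mu_m$ be any finitely supported probability measures on
$[0,1]^2$, and let $\ell_j(\tau)=\int(\tau(p)-v)^2\,d\mu_j$. Suppose that $a$
minimizes $\sum_k\ell_k$ over $\cM$ and that $a_j$ minimizes
$\sum_{k\ne j}\ell_k$ over $\cM$ for each $j$. Then
\[
\sum_{j=1}^m\int|a_j-a|\,d\mu_j\le4\sqrt m .
\]
\end{lemma}

\paragraph{Why dependent answers cost nothing.}
The lemma uses only that a prompt has total weight one. The number of its
answers, their dependence, and ties among their scores never enter. Because
each $a_j$ is an arbitrary minimizer, the lemma also covers every monotone rule
for interpolating between fitted scores.

\subsection{Sharpening the fitting rate}

\begin{proposition}[Explicit cube-root rate]
\label{prop:rate}
In the setting of Theorem~\ref{thm:main}, $\E[u_n\mid\cT_n]\le12n^{-2/3}$.
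Hence
\[
\E L(\tauhat)-(N+I+G)\le\bigl(\sqrt{\delta_n}+\sqrt{12}\,n^{-1/3}\bigr)^2 .
\]
\end{proposition}

\citet[Appendix~A.5]{dey2026} obtain this order with an unspecified constant
and show that it is minimax. Appendix~\ref{app:rate} proves the proposition.

\section{Conclusion}

The PAIC theorem follows from convexity of $\cM$ and a deterministic bound on
the effect of deleting a prompt. Independence is needed only to identify the
expected loss on a deleted prompt with population risk. The minimax lower bound
and the adoption and audit results of \citet{dey2026} are separate statements,
which we do not revisit.

\section*{AI use statement}
A language model developed the proofs and wrote this paper. The proofs have not
been formally verified.

\appendix

\section{Theory and proofs}

\subsection{Population risk and conventions}
\label{app:conventions}

The variables $Y-\mstar(Z)$, $\mstar(Z)-q(P)$ and $q(P)-\tau(P)$ are orthogonal,
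by conditioning on $Z$ and on $P$. Thus $L(\tau)=N+I+\|\tau-q\|_2^2$, and
\begin{equation}
\min_{\cM}L=L(\tiso)=N+I+G .
\label{eq:optimum}
\end{equation}
All squared-loss minima over $\cM$ are attained. Indeed, every sequence in $\cM$
has a pointwise convergent subsequence (Helly's selection theorem), and bounded
convergence applies. The gap $u_n$ is measurable because $\min_{\cM}R$ is also
the infimum over a fixed countable $L^2(\nu)$-dense subset of $\cM$.

\subsection{Deleting one prompt}
\label{app:delete}

\begin{proof}[Proof of Lemma~\ref{lem:delete}]
Put $\mu=\sum_j\mu_j$. We may regard all maps as functions on the finite set of
scores in the support of $\mu$, since every nondecreasing $[0,1]$-valued
function on this set extends to a member of $\cM$. Fix $\eta>0$ and
$t\in[0,1]$, and let
\[
B_j=\{p:\ a(p)\le t\}\cap\{p:\ a_j(p)>t+\eta\}.
\]
If $B_j$ is nonempty, it is an interval of scores on which $a<1$ and $a_j>0$.
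Scores to its right have $a>t$, and scores to its left have $a_j\le t+\eta$.
So for small $\varepsilon>0$, both $a+\varepsilon\one_{B_j}$ and
$a_j-\varepsilon\one_{B_j}$ are nondecreasing and $[0,1]$-valued.
Differentiating the two minimized objectives at $\varepsilon=0$ gives
\[
\int_{B_j}(a-v)\,d\mu\ge0,\qquad \int_{B_j}(a_j-v)\,d(\mu-\mu_j)\le0 .
\]
Subtracting,
\begin{equation}
\eta\,\mu(B_j)\le\int_{B_j}(a_j-a)\,d\mu\le\int_{B_j}(a_j-v)\,d\mu_j\le1 .
\label{eq:block}
\end{equation}
Each $B_j$ is a final segment of the same ordered set $\{a\le t\}$. One of them,
say $B_k$, therefore contains all the others, and
\[
\sum_j\mu_j(B_j)\le\mu(B_k)\le1/\eta .
\]
A score $p$ lies in $B_j$ exactly when $a(p)\le t<a_j(p)-\eta$. Integrating over
$t\in[0,1]$ thus gives $\sum_j\int(a_j-a-\eta)_+\,d\mu_j\le1/\eta$. With
$\eta=m^{-1/2}$,
\[
\sum_j\int(a_j-a)_+\,d\mu_j\le m\eta+1/\eta=2\sqrt m .
\]
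The reflection $(p,v)\mapsto(1-p,1-v)$, $\tau\mapsto1-\tau(1-\cdot)$ preserves
$\cM$ and all losses. It gives the same bound for $(a-a_j)_+$.
\end{proof}

\subsection{PAIC: fitting gap and bias transfer}
\label{app:main}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Condition on $\cT_n$.

\emph{Fitting gap.} Draw $m=n+1$ i.i.d.\ prompts. Let $a_j$ be the output of
PAIC on the $n$ prompts other than $j$, and let $a$ minimize the loss on all
$m$. Squared loss is $2$-Lipschitz on $[0,1]$, so Lemma~\ref{lem:delete} gives,
for each fixed $\tau\in\cM$,
\[
\sum_j\ell_j(a_j)\le\sum_j\ell_j(a)+8\sqrt m\le\sum_j\ell_j(\tau)+8\sqrt m .
\]
The map $a_j$ is distributed as $\tauhat$ and is independent of prompt $j$.
Taking expectations of the two outer expressions yields
$m\,\E R(\tauhat)\le mR(\tau)+8\sqrt m$. This proves \eqref{eq:gap}.

\emph{Bias transfer.} Put $h=\tiso-\tauhat$ and $e=L(\tauhat)-L(\tiso)$. By
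\eqref{eq:optimum}, $e$ is the middle term of \eqref{eq:transfer}. For
$0<\theta<1$, the map $\tauhat+\theta h$ lies in $\cM$, and expanding the square
gives
\begin{equation}
L(\tauhat)-L(\tauhat+\theta h)=\theta e+\theta(1-\theta)\|h\|_2^2 .
\label{eq:segment}
\end{equation}
The left side is at most $e$, so $\theta\|h\|_2^2\le e$. Letting
$\theta\uparrow1$ proves the lower bound in \eqref{eq:transfer}. Next,
$R(\tau)$ equals $L(\tau)-2\langle b_n,\tau\rangle$ plus a constant. Hence
\eqref{eq:segment} and completing the square give
\[
\frac{u_n}\theta\ge\frac{R(\tauhat)-R(\tauhat+\theta h)}\theta
=e+(1-\theta)\|h\|_2^2+2\langle b_n,h\rangle
\ge e-\frac{\|b_n\|_2^2}{1-\theta}.
\]
The infimum of $u_n/\theta+\|b_n\|_2^2/(1-\theta)$ over $0<\theta<1$ is
$(\sqrt{u_n}+\|b_n\|_2)^2$, which proves the upper bound.

\emph{Consistency.} Now average over training as well. Minkowski's inequality
turns \eqref{eq:transfer} and \eqref{eq:gap} into \eqref{eq:mean}. If
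$\delta_n\to0$, the variables $0\le\|\tauhat-\tiso\|_2^2\le e$ tend to zero in
mean, and therefore in probability.
\end{proof}

\begin{remark}[The uniform-deviation clause]
Theorem~A.10 of \citet{dey2026} also records the intermediate inequality
$u_n\le2\Delta_n$, where $\Delta_n$ is an upper bound on
$\sup_{\cM}|\widehat R-R|$. It holds for any such bound, since
$R(\tauhat)\le\widehat R(\tauhat)+\Delta_n\le\widehat R(\tau)+\Delta_n
\le R(\tau)+2\Delta_n$ for all $\tau\in\cM$. The proof above has no need to
estimate $\Delta_n$.
\end{remark}

\subsection{The sharper fitting rate}
\label{app:rate}

Here we use Ville's inequality: a nonnegative supermartingale that starts at
$1$ ever reaches a level $y>0$ with probability at most $1/y$.

\begin{proof}[Proof of Proposition~\ref{prop:rate}]
Condition on $\cT_n$, and fix $\lambda>0$ and a minimizer $\tau\in\cM$ of $R$.
Write $\Q$ also for the law of $(P,g_n(Z))$, and let $\Q_n=n^{-1}\sum_j\mu_j$.
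For $a\in\cM$, put
\[
f_a(p,v)=(a(p)-v)^2-(\tau(p)-v)^2,\qquad d_a(p,v)=|a(p)-\tau(p)|,
\]
and define
\[
S=\sup_{a\in\cM}\bigl\{(\Q-\Q_n)f_a-\lambda(\Q+\Q_n)d_a\bigr\}.
\]
By bounded convergence, this supremum and those below may be restricted to step
maps with rational values and rational jump points, so they are measurable.

\emph{Reduction to $S$.} The argument following \eqref{eq:segment} shows that,
under any law, excess squared loss over $\cM$ dominates squared distance to a
minimizer. Applied to $\Q$ and to $\Q_n$, it gives $\Q d_a^2\le\Q f_a=u_n$ and
$\Q_nd_a^2\le-\Q_nf_a$ for $a=\tauhat$. For this $a$, therefore,
\begin{equation}
u_n\le S+\Q_n(\lambda d_a-d_a^2)+\lambda\Q d_a
\le S+\lambda^2/4+\lambda\sqrt{u_n}.
\label{eq:offset}
\end{equation}

\emph{Random signs.} Given the prompts, draw $\xi_j=(P_j,V_j)$ from $\mu_j$,
independently over $j$. Unconditionally these pairs are i.i.d.\ with law $\Q$.
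Let $(\xi_j')$ be a fresh i.i.d.\ sample from $\Q$, and let $(\sigma_j)$ be
independent fair signs. Then
\begin{align}
n\,\E S
&\le\E\sup_a\sum_j\bigl[f_a(\xi_j')-f_a(\xi_j)
      -\lambda d_a(\xi_j')-\lambda d_a(\xi_j)\bigr]\notag\\
&\le2\,\E\sup_a\sum_j\bigl[\sigma_jf_a(\xi_j)-\lambda d_a(\xi_j)\bigr].
\label{eq:signs}
\end{align}
The first line is Jensen's inequality given the prompts. For the second, swap
$\xi_j$ with $\xi_j'$ when $\sigma_j=-1$, and split the supremum in two.

\emph{Two walks at each level.} Since
$f_a(p,v)=\int_{\tau(p)}^{a(p)}2(t-v)\,dt$, the last sum in \eqref{eq:signs} is
the integral over $t\in[0,1]$ of
\[
\sum_{j:\ \tau(P_j)\le t<a(P_j)}\bigl[2(t-V_j)\sigma_j-\lambda\bigr]
\ +\sum_{j:\ a(P_j)\le t<\tau(P_j)}\bigl[2(V_j-t)\sigma_j-\lambda\bigr].
\]
Fix $t$ and the pairs $\xi_j$. List the indices with $\tau(P_j)\le t$ by
decreasing score, and the remaining indices by increasing score. Neither list
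depends on $a$ or on the signs. Because $a$ is nondecreasing, each sum runs over
an initial segment of its list. Each is therefore at most a variable, not
depending on $a$, of the form
\[
W=\max_{k\ge0}X_k,\qquad X_k=\sum_{i\le k}(c_i\sigma_{j_i}-\lambda),\qquad
|c_i|\le2 .
\]
As $\cosh(c_i\lambda/2)\le e^{\lambda^2/2}$, the process $e^{\lambda X_k/2}$ is
a supermartingale. Ville's inequality gives $\Pr(W\ge w)\le e^{-\lambda w/2}$,
so $\E W\le2/\lambda$. Integrating over $t$ in \eqref{eq:signs} yields
$\E S\le8/(n\lambda)$.

Finally, take $\lambda=n^{-1/3}$ and put $x=n^{1/3}\sqrt{\E u_n}$. Taking
expectations in \eqref{eq:offset} and using Jensen's inequality gives
$x^2\le33/4+x$. Hence $x\le(1+\sqrt{34})/2<\sqrt{12}$. The risk bound follows
from \eqref{eq:transfer} and Minkowski's inequality.
\end{proof}

\end{document}
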